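\documentclass{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\pow}{\mathrm{pow}}

\begin{document}

\title{\bf Simulating Familywise Error Rate Procedures by Interactive Unmasking:\\ The Exact Price for Strong Independent Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The i-FWER test of Duan, Ramdas and Wasserman controls the familywise error rate (FWER) at level $\alpha$ while an analyst explores masked $p$-values. We study how much power this freedom can cost. For independent $p$-values with nonincreasing densities, the analyst can run any procedure with FWER at most $\beta$ as a black box, on $p$-values inflated by a factor of at most $1/\alpha$, and the test confirms all of its rejections with probability at least $1-\beta$. For independent Gaussian statistics with null mean zero and $k$ non-nulls of mean $\mu\to\infty$, where $k$ and $\mu$ are known, we find the exact worst-case price, uniformly in the number of hypotheses and in the structure of the non-nulls. Raising $\mu^2$ by $2\log(1/\alpha)$ lets the test match the power of any such procedure up to $\beta+o(1)$. Raising $\mu^2$ by a fraction $\rho$ of this amount secures the fraction $\rho$ of that power, with the same error terms, and no masking function or analyst can secure more. The shape of the mask matters: with the railway function in place of the tent function, $\mu^2$ may have to be nearly doubled.
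\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $n$ hypotheses with independent $p$-values $P_1,\dots,P_n$, and let $S\subseteq[n]$ be the unknown set of non-nulls. The standard example is $P_i=\bPhi(Z_i)$, where $Z_i\sim N(\theta_i,1)$, $\bPhi=1-\Phi$ is the Gaussian tail function, and $H_i$ states that $\theta_i\le0$. A \emph{procedure} is a possibly randomized map $\delta$ from the $p$-values to a set of rejections. It is judged by its familywise error rate and its power,
\[
\mathrm{FWER}(\delta):=\PP(\delta\not\subseteq S),\qquad \pow(\delta):=\EE\,\frac{|\delta\cap S|}{|S|}.
\]
The FWER has to be small for every $S$. Power is usually sought only for sets with some structure, such as clusters or subtrees. The best procedure for a given structure solves an infinite-dimensional optimization problem, and it is known only in special cases.

\citet{duan2020} proposed a way around this design problem. Their \emph{i-FWER test} hides one bit of every $p$-value. An analyst discards hypotheses one by one, in any order she likes, and learns the hidden bit of each one she discards. A single counter decides when the remaining hypotheses may be rejected. The FWER is controlled whatever the analyst does, so a new structure never needs a new proof.

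Their evidence for power is empirical, and they leave the choice of mask open. Two questions remain. Can a procedure that sees all the data and is tailored to the structure do much better than \emph{every} analyst? Would a different mask close the gap? We give the following answers.

\begin{enumerate}
\item \textbf{Simulation.} Suppose that the $p$-values have nonincreasing densities. Given any procedure with FWER at most $\beta$, an analyst can apply it to the rescaled masked $p$-values, which are at most $P_i/\alpha$. With probability at least $1-\beta$, the level-$\alpha$ test then rejects everything that the procedure rejects (Theorem~\ref{thm:sim}).

\item \textbf{A sufficient price.} Suppose that the nulls are $N(0,1)$, and compare a procedure facing $k$ non-nulls of mean $\mu$ with the i-FWER test facing $k$ non-nulls of mean $\nu$, where
\begin{equation}\label{eq:nu}
\nu^2=\mu^2+2\rho\log(1/\alpha),\qquad 0\le\rho\le1.
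\end{equation}
For every procedure $\delta$ with FWER at most $\beta$, an analyst who knows $k$ and $\mu$ has power at least $\rho\,(\pow(\delta)-\beta)-o(1)$ as $\mu\to\infty$. This holds for all $S$ of size $k$ at once, and uniformly in $n$, $k$ and $\delta$ (Theorem~\ref{thm:upper}). When $\rho=1$ and $\log k\le(2-\varepsilon)\mu^2$, related bounds hold for estimators with no error guarantee and for unequal signals (Theorem~\ref{thm:cert}).

\item \textbf{The price is necessary.} There is a Gaussian problem with clustered non-nulls in which a valid procedure has power $1-o(1)$ at $\mu$, while every mask and every analyst have average power at most $\rho+o(1)$ at $\nu$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Since $\mu^2$ is proportional to the sample size, the extra data needed at $\rho=1$ are a vanishing fraction of the total. In this sense one fixed protocol attains the power envelope of strong FWER control for every structure.

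Section~\ref{sec:sim} constructs the analyst and discusses earlier work. Section~\ref{sec:price} treats Gaussian means, and Section~\ref{sec:masks} compares masks. All proofs are in the appendices.

\section{An analyst who simulates a given procedure}\label{sec:sim}

We first recall the test. The \emph{tent} mask with parameter $p_*$ splits a $p$-value into
\[
g(P)=\min\Big\{P,\ \frac{p_*}{1-p_*}(1-P)\Big\},\qquad
h(P)=\begin{cases}+1,&P<p_*,\\-1,&P\ge p_*.\end{cases}
\]
The candidate sets $[n]=\RR_0\supset\RR_1\supset\cdots$ lose one element per step. An \emph{analyst} is a rule that picks this element from all the masked values $g(P_i)$, the $p$-values excluded so far, and private randomness. Let $\RR_j^-$ be the set of candidates with $h=-1$. The test stops at the first $j\ge0$ for which\footnote{We check the rule at $j=0$ too, as the proof in \citet{duan2020} does.}
\begin{equation}\label{eq:stop}
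1-(1-p_*)^{|\RR_j^-|+1}\le\alpha,
\end{equation}
and rejects the candidates with $h=+1$. We write $\RR$ for this rejection set. \citet[Theorem~1 and Remark~3]{duan2020} prove that the FWER is at most $\alpha$ for every analyst, provided that the null $p$-values have nondecreasing densities and are independent of each other and of the non-nulls.

All of our positive results use the tent mask with $p_*=\alpha$. The test then stops as soon as no negative bit remains, and it rejects all remaining candidates.

For a cutoff $t\in(0,1]$, define the \emph{folding map}
\begin{equation}\label{eq:psi}
\psi_t(p)=\begin{cases}
p/\alpha,&p\le\alpha t,\\
p+(1-\alpha)t,&\alpha t<p<1-(1-\alpha)t,\\
(1-p)/(1-\alpha),&p\ge1-(1-\alpha)t.
\end{cases}
\end{equation}
It merges the two tails into $[0,t]$ and slides the middle onto $(t,1)$. Checking the three branches gives three properties.
\begin{itemize}
\item If $P$ is uniform, then so is $\psi_t(P)$.
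\item For every $p$, we have $\psi_t(p)\le\min\{p/\alpha,\ p+t\}$.
\item We have $\psi_t(p)\le t$ if and only if $g(p)\le\alpha t$, and in that case $\psi_t(p)=g(p)/\alpha$.
\end{itemize}
By the last property, an analyst who unmasks the hypotheses with $g(P_i)>\alpha t$ knows $\psi_t(P_i)$ for every $i$. She therefore holds a complete data set with uniform nulls, and she can hand it to any procedure. Algorithm~\ref{alg} does this. Its parameters $r$ and $K$ are needed only in Section~\ref{sec:price}.

\begin{algorithm}[t]
\caption{The simulating analyst}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a procedure $\delta$, a cutoff $t$, a probability $r$, and a Markov kernel $K$ on $[0,1]$.
\STATE 1.~Draw independent $E_i\sim\mathrm{Bernoulli}(r)$. Exclude all hypotheses outside $M=\{i:E_i=1,\ g(P_i)\le\alpha t\}$.
\STATE 2.~Set $Q_i=\psi_t(P_i)$ if $E_i=1$, and $Q_i=P_i$ if $E_i=0$.
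\STATE 3.~Pass each $Q_i$ independently through $K$. Apply $\delta$ to the result, and call its output $D$.
\STATE 4.~Exclude the hypotheses in $M\setminus D$, and then the remaining ones in any order.
\end{algorithmic}
\end{algorithm}

We define $Q$ and $D$ by these formulas even if the test stops during step~1. No element of $D\cap M$ is excluded while another candidate remains. Hence
\begin{equation}\label{eq:steer}
\text{if $h(P_i)=+1$ for all $i\in D\cap M$, then $\RR\supseteq D\cap M$.}
\end{equation}

Call an element of $M$ with a negative bit a \emph{decoy}. A decoy is a large $p$-value that looks small after folding, and a single decoy in $D$ can ruin the test. Decoys also arise among the non-nulls, about which the guarantee of $\delta$ seems to say nothing. The main observation is that all decoys, null or not, can be placed in a random set that is a legitimate \emph{null} set for the folded data. Strong FWER control then forces $\delta$ to avoid them.

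We call $\delta$ \emph{$\beta$-valid} if its FWER is at most $\beta$ whenever the $p$-values are independent, the nulls have nondecreasing densities, and the non-nulls have arbitrary densities. This includes every procedure with strong level-$\beta$ control for independent $p$-values whose nulls are stochastically at least uniform.

\begin{theorem}\label{thm:sim}
Let $\delta$ be $\beta$-valid and let $t\in(0,1]$. Run Algorithm~\ref{alg} with $r=1$ and $K$ the identity, so that $Q_i=\psi_t(P_i)$. If the $p$-values are independent and have nonincreasing densities, then
\[
\PP\big(\RR\supseteq\{i\in\delta(Q):Q_i\le t\}\big)\ge1-\beta.
\]
In particular, for $t=1$ we have $Q_i\le P_i/\alpha$ and $\PP(\RR\supseteq\delta(Q))\ge1-\beta$.
\end{theorem}

\begin{remark}
The densities may differ between hypotheses, and the analyst need not know them. The procedure need not be monotone or symmetric, and it may learn structure from the data. If it is monotone, then the choice $t=1$ recovers all of its rejections on the $p$-values $\min\{P_i/\alpha,1\}$. A smaller $t$ moves no $p$-value up by more than $t$, but secures only the rejections with $P_i\le\alpha t$.
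\end{remark}

\begin{remark}
The FWER of the test is at most $\alpha$ even when $\delta$ is invalid. The validity of $\delta$ is used only to prove power.
\end{remark}

\paragraph{Related work.}
Masking is due to \citet{lei2018} and \citet{lei2021}, who control the false discovery rate. The stopping rule~\eqref{eq:stop} builds on \citet{janson2016}. For $r=1$, step~1 of Algorithm~\ref{alg} reveals the same information as the gap function of \citet{duan2020}.

\citet{chao2021} and \citet{spector2022} identify the best order of unmasking, or the best knockoff statistic, \emph{within} a class of masked procedures. \citet{li2021} show that fixed-design knockoffs can fail under strong correlation. Closest in motivation is \citet{chakraborty2026}, who ask how much power masking sacrifices. They answer this for the false discovery rate in a multivariate normal means model, comparing sample splitting and null augmentation with an in-sample benchmark. Our benchmark is the class of all FWER procedures, and our structure is arbitrary.

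Optimal FWER procedures are studied by \citet{rosset2022}, \citet{karmakar2025} and \citet{dubey2026}, who design a procedure for each power objective. We do not compute the optimum, but show that an analyst can imitate it. Admissible procedures can be represented as closed tests \citep{marcus1976,goeman2021}, but there each local test needs its own proof of validity. Sharp thresholds for support recovery appear in \citet{krishnamurthy2016}, \citet{gao2020} and \citet{abraham2024}, among others. We know of no earlier result that compares a masked test with all FWER procedures under arbitrary structure.

Several of our tools are classical. Extracting a null component from a decreasing density is familiar from estimation of the null proportion \citep{genovese2004}. We also use the comparison of experiments of \citet{blackwell1953}, the second moment bound for sparse mixtures \citep{ingster1997,donoho2004}, and the change of measure behind strong converses in channel coding \citep{wolfowitz1957}.

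\section{The price of masking for Gaussian means}\label{sec:price}

Theorem~\ref{thm:sim} runs $\delta$ on distorted data, and a finely tuned procedure may be sensitive to the distortion. We now ask how much extra signal compensates for it. Write $\PP_{S,\mu}$ and $\pow_{S,\mu}$ for probability and power when the $Z_i$ are independent with unit variance, with mean $\mu$ on $S$ and mean zero elsewhere. We identify each $p$-value with its $z$-score.

\subsection{Matching any procedure under any structure}

In the next theorem, the competitor may be tailored to $\mu$, to $k$ and to the structure. It needs to control the FWER only in the Gaussian model with means in $\{0,\mu\}$.

\begin{theorem}\label{thm:upper}
Fix $\alpha\in(0,1)$, $\rho\in(0,1]$ and $\varepsilon>0$, and define $\nu$ by~\eqref{eq:nu}. There is $\mu_0=\mu_0(\alpha,\rho,\varepsilon)$ such that the following holds for all $\mu\ge\mu_0$, $1\le k\le n$ and $\beta\in(0,1)$. Let $\delta$ be any procedure with $\PP_{S',\mu}(\delta\not\subseteq S')\le\beta$ for all $S'\subseteq[n]$. Then there are $t$, $r$ and $K$, not depending on $\delta$, for which Algorithm~\ref{alg} satisfies
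\[
\pow_{S,\nu}(\RR)\ \ge\ \rho\,\big(\pow_{S,\mu}(\delta)-\beta\big)-\varepsilon
\qquad\text{for every $S$ with $|S|=k$.}
\]
\end{theorem}

One analyst serves all $S$. The inequality can therefore be averaged over any prior on $k$-sets, or minimized over any family of $k$-sets. With $\rho=1$, it says that the i-FWER test at $\nu$ comes within $\beta+\varepsilon$ of the optimal Bayes power and the optimal maximin power at $\mu$. The analyst calls $\delta$ once.

The proof, in Appendix~\ref{app:upper}, has two parts. First, the kernel $K$ turns the folded data at $\nu$ into an almost exact Gaussian sample at $\mu$. This works when $t$ is small enough, in terms of $k$ and $\mu$. Second, the analyst can secure only the rejections with $Q_i\le t$, so we show that a valid procedure cannot make many other rejections either. Both requirements on $t$ change over at the $z$-score $(\log k)/(2\mu)$, which is why no power is lost between them.

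\begin{remark}\label{rem:lottery}
The term $\beta$ cannot be dropped. The procedure that rejects everything with probability $\beta$ is valid and has power $\beta$. By~\eqref{eq:converse} below, the average power of every analyst tends to zero when $S$ is one of $N\to\infty$ disjoint blocks and $k$ and $\nu$ are fixed.
\end{remark}

\subsection{Estimators without a guarantee, and unequal signals}

Many estimators of $S$ are reliable only when their structural model is right. The i-FWER test can give them strong FWER control. Define the \emph{error-free power}
\[
\pow^\circ(\delta):=\EE\Big[\frac{|\delta|}{|S|}\,\mathbf 1\{\delta\subseteq S\}\Big]\ \ge\ \pow(\delta)-\mathrm{FWER}(\delta).
\]
Let $F_\theta(u)=\Phi(\theta-\bPhi^{-1}(u))$ be the distribution function of the $p$-value at mean $\theta$. Let $\mathcal C(S,\theta)$ be the class of laws under which the $p$-values are independent, are uniform off $S$, and satisfy $\PP(P_i\le u)\ge F_\theta(u)$ for all $u$ and all $i\in S$. This class contains every Gaussian configuration with support $S$ whose nonzero means are at least $\theta$.

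\begin{theorem}\label{thm:cert}
Fix $\alpha,\varepsilon\in(0,1)$ and let $\nu^2=\mu^2+2\log(1/\alpha)$. There is $\mu_0=\mu_0(\alpha,\varepsilon)$ such that the following holds for all $\mu\ge\mu_0$, all $n$ and every procedure $\delta$, valid or not. For each of the two inequalities below, there is one analyst who satisfies it for every $S$ with $1\le|S|\le\exp\{(2-\varepsilon)\mu^2\}$:
\begin{align*}
\textup{(a)}\qquad&\pow_{S,\nu}(\RR)\ge\pow^\circ_{S,\mu}(\delta)-\varepsilon;\\
\textup{(b)}\qquad&\inf_{\mathcal C(S,\nu)}\pow(\RR)\ge\inf_{\mathcal C(S,\mu)}\pow^\circ(\delta)-\varepsilon.
\end{align*}
\end{theorem}

These analysts do not need to know $|S|$. The constant $2$ in the restriction on $|S|$ is sharp. When $|S|\ge\exp\{(2+\varepsilon)\mu^2\}$, no procedure with FWER at most $\beta$ has power above $\beta+o(1)$, even if it is tailored to $S$. This follows from Lemma~\ref{lem:valid}.

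\subsection{A matching lower bound for clustered non-nulls}

The lower bound covers all masks of the following kind. A \emph{mask with parameter $p_*$} is a pair of functions $(g,h)$, where $h$ takes values in $\{-1,0,1\}$ and the event $\{h=0\}$ is determined by $g$. For uniform $P$, we require $\PP(h(P)=1\mid g(P))=p_*$ on $\{h\ne0\}$. The test stops by rule~\eqref{eq:stop} and rejects the candidates with $h=+1$. The tent, railway, gap and gap-railway functions of \citet{duan2020} are all of this kind.

\begin{theorem}\label{thm:lower}
Fix $\alpha,\beta\in(0,1)$, $\rho\in[0,1)$ and $\varepsilon>0$, and define $\nu$ by~\eqref{eq:nu}. For every large enough $\mu$, there are an integer $n$, a partition of $[n]$ into blocks $B_1,\dots,B_N$ of equal size, and a $\beta$-valid procedure $\delta$ with these properties.
\begin{enumerate}
\item[\textup{(a)}] For every $j$, the power of $\delta$ is at least $1-\varepsilon$ throughout $\mathcal C(B_j,\mu)$.
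\item[\textup{(b)}] For every mask, every $p_*$ and every analyst, the level-$\alpha$ test has $N^{-1}\sum_j\pow_{B_j,\nu}(\RR)\le\rho+\varepsilon$.
\end{enumerate}
\end{theorem}

As $\beta$ may be arbitrarily small, the factor $\rho$ in Theorem~\ref{thm:upper} cannot be improved. Neither can the surcharge $2\log(1/\alpha)$ in Theorem~\ref{thm:cert}. The case $\rho=0$ shows that masking can lose almost all the power if no extra signal is supplied.

The reason is short. Under the global null, a masked test makes $m$ or more rejections with probability at most $\alpha^m$. Every discovery therefore uses up $\log(1/\alpha)$ nats of evidence, out of the $\nu^2/2$ nats that a non-null supplies. That evidence is no longer available for locating the cluster. A general procedure may make many false rejections on the rare occasions when it makes any, so it does not pay once per discovery. Appendix~\ref{app:lower} gives the proof.

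\section{Other masking functions}\label{sec:masks}

Theorem~\ref{thm:lower} shows that no mask has a better worst case than the tent. Some have a much worse one. The \emph{railway} function, which \citet{duan2020} designed for conservative nulls, keeps the same $h$ and uses
\[
g(P)=P\quad\text{if }P<p_*,\qquad g(P)=\frac{p_*}{1-p_*}(P-p_*)\quad\text{if }P\ge p_*.
\]
Its decoys for small $p$-values lie just above $p_*$, where non-nulls are far more common than they are near one.

\begin{theorem}\label{thm:rail}
Fix $\alpha,\varepsilon\in(0,1)$. Let all $n$ hypotheses be non-null with mean $\mu$, and let $\mu\to\infty$.
\begin{enumerate}
\item[\textup{(a)}] If $\log n\le(2-\varepsilon)\mu^2$, then some analyst with the tent mask has power tending to one.
\item[\textup{(b)}] If $\log n\ge(1+\varepsilon)\mu^2$, then the power with the railway mask tends to zero, uniformly over $p_*$ and over analysts.
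\end{enumerate}
\end{theorem}

In this problem the tent needs $\mu^2\approx\frac12\log n$, while the railway needs at least $\mu^2\approx\log n$. Its robustness to conservative nulls can thus cost a doubling of the sample size.

\section{Discussion}

For strong, independent Gaussian signals, hiding one bit per hypothesis costs $2\log(1/\alpha)$ in squared signal strength in the worst case over all structures. Beyond that price, and the error terms in Theorem~\ref{thm:upper}, nothing is lost by asking an analyst to work inside the protocol of \citet{duan2020}.

The results have limits. The power guarantees assume independence and uniform nulls. Conservative nulls keep the test valid but create additional decoys. Theorems~\ref{thm:upper}--\ref{thm:rail} are asymptotic in $\mu$, and the example in Theorem~\ref{thm:lower} has exponentially many clusters, so the price may be smaller in ordinary problems. For unequal signals we have Theorem~\ref{thm:sim} and the maximin bound in Theorem~\ref{thm:cert}(b). We do not know whether Theorem~\ref{thm:upper} extends to arbitrary priors on the whole vector of means.

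\begin{thebibliography}{99}\small
\bibitem[Abraham et~al.(2024)]{abraham2024} Abraham, K., I.~Castillo, and E.~Roquain (2024). Sharp multiple testing boundary for sparse sequences. \emph{Annals of Statistics} 52. arXiv:2109.13601.
\bibitem[Blackwell(1953)]{blackwell1953} Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.
\bibitem[Chakraborty et~al.(2026)]{chakraborty2026} Chakraborty, A., J.~Lee, and E.~Katsevich (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.
\bibitem[Chao and Fithian(2021)]{chao2021} Chao, P. and W.~Fithian (2021). AdaPT-GMM: Powerful and robust covariate-assisted multiple testing. arXiv:2106.15812.
\bibitem[Donoho and Jin(2004)]{donoho2004} Donoho, D. and J.~Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32, 962--994.
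\bibitem[Duan et~al.(2020)]{duan2020} Duan, B., A.~Ramdas, and L.~Wasserman (2020). Familywise error rate control by interactive unmasking. \emph{International Conference on Machine Learning}. arXiv:2002.08545.
\bibitem[Dubey and Huo(2026)]{dubey2026} Dubey, P. and X.~Huo (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.
\bibitem[Gao and Stoev(2020)]{gao2020} Gao, Z. and S.~Stoev (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26. arXiv:1811.05124.
\bibitem[Genovese and Wasserman(2004)]{genovese2004} Genovese, C. and L.~Wasserman (2004). A stochastic process approach to false discovery control. \emph{Annals of Statistics} 32, 1035--1061.
\bibitem[Goeman et~al.(2021)]{goeman2021} Goeman, J., J.~Hemerik, and A.~Solari (2021). Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Annals of Statistics} 49, 1218--1238.
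\bibitem[Ignatiadis and Huber(2021)]{ignatiadis2021} Ignatiadis, N. and W.~Huber (2021). Covariate powered cross-weighted multiple testing. \emph{Journal of the Royal Statistical Society B} 83, 720--751.
\bibitem[Ingster(1997)]{ingster1997} Ingster, Y. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6, 47--69.
\bibitem[Janson and Su(2016)]{janson2016} Janson, L. and W.~Su (2016). Familywise error rate control via knockoffs. \emph{Electronic Journal of Statistics} 10, 960--975.
\bibitem[Karmakar et~al.(2025)]{karmakar2025} Karmakar, R., R.~Heller, and S.~Rosset (2025). The bottom-up approach for powerful testing with FWER control. arXiv:2511.13624.
\bibitem[Krishnamurthy(2016)]{krishnamurthy2016} Krishnamurthy, A. (2016). Minimax structured normal means inference. \emph{IEEE International Symposium on Information Theory}. arXiv:1506.07902.
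\bibitem[Lei and Fithian(2018)]{lei2018} Lei, L. and W.~Fithian (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{Journal of the Royal Statistical Society B} 80, 649--679.
\bibitem[Lei et~al.(2021)]{lei2021} Lei, L., A.~Ramdas, and W.~Fithian (2021). A general interactive framework for false discovery rate control under structural constraints. \emph{Biometrika} 108, 253--267.
\bibitem[Li and Fithian(2021)]{li2021} Li, X. and W.~Fithian (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
\bibitem[Marcus et~al.(1976)]{marcus1976} Marcus, R., E.~Peritz, and K.~R. Gabriel (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63, 655--660.
\bibitem[Rosset et~al.(2022)]{rosset2022} Rosset, S., R.~Heller, A.~Painsky, and E.~Aharoni (2022). Optimal and maximin procedures for multiple testing problems. \emph{Journal of the Royal Statistical Society B} 84. arXiv:1804.10256.
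\bibitem[Spector and Fithian(2022)]{spector2022} Spector, A. and W.~Fithian (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.
\bibitem[Wolfowitz(1957)]{wolfowitz1957} Wolfowitz, J. (1957). The coding of messages subject to chance errors. \emph{Illinois Journal of Mathematics} 1, 591--606.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

We construct a random set $J$ that contains all decoys and such that, given $J$, the folded $p$-values in $J$ behave as nulls.

\begin{proof}
Let $f_i$ be the nonincreasing density of $P_i$, and put $c_i=(1-\alpha)f_i(1-(1-\alpha)t)$. Form $J$ as follows, using independent coins that are also independent of any randomness in $\delta$.
\begin{itemize}
\item If $P_i\le\alpha t$, leave $i$ out of $J$.
\item If $\alpha t<P_i<1-(1-\alpha)t$, put $i$ in $J$ with probability $c_i/f_i(P_i)$. This is at most one, because $f_i$ is nonincreasing.
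\item If $P_i\ge1-(1-\alpha)t$, put $i$ in $J$.
\end{itemize}
The last case shows that $J$ contains every decoy. By~\eqref{eq:psi} and a change of variables,
\[
\PP(Q_i\in dq,\ i\in J)=(1-\alpha)\,f_i\big(1-(1-\alpha)\min\{q,t\}\big)\,dq,\qquad 0<q<1.
\]
The right side is nondecreasing in $q$.

The pairs $(Q_i,\mathbf 1\{i\in J\})$ are independent across $i$. Hence, given $J$, the $Q_i$ are independent and have densities, and the densities for $i\in J$ are nondecreasing. Since $\delta$ is $\beta$-valid,
\[
\PP\big(\delta(Q)\cap J\ne\emptyset\mid J\big)\le\beta.
\]
With probability at least $1-\beta$, then, the set $D\cap M=\{i\in\delta(Q):Q_i\le t\}$ contains no decoy. Now apply~\eqref{eq:steer}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:cert}}\label{app:upper}

Put $L=\log(1/\alpha)$. Fix $\gamma\in(0,\rho/2)$ and $A\ge1$ with $\bPhi(A)\le\gamma$. For a number $\tau\ge\mu-A$, to be chosen later, set
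\[
r=\rho-\gamma,\qquad t=\bPhi(\tau+\gamma),\qquad \eta=e^{-\mu\tau-\mu^2/2},\qquad a=L/\tau,\qquad d=\nu-\mu.
\]
Note that $\mu d\to\rho L$. Throughout this appendix $\mu\to\infty$, and both ``large $\mu$'' and $o(1)$ are uniform in $\tau,n,k,S,\beta$ and $\delta$.

The $p$-value at mean $\theta>0$ has the decreasing density $f_\theta(u)=\exp\{\theta\bPhi^{-1}(u)-\theta^2/2\}$. We use the standard facts that $-1<(\log\Phi)''<0$, that $\bPhi(z)\le e^{-z^2/2}$ for $z\ge0$, that the hazard rate $\phi(z)/\bPhi(z)$ is at most $z+1$ for $z\ge1$, and that
\begin{equation}\label{eq:tail}
\bPhi(z+b)\le e^{-zb}\,\bPhi(z)\qquad(b\ge0).
\end{equation}
In particular,
\begin{equation}\label{eq:shift}
\alpha\bPhi(z)\ge\bPhi(z+a)\qquad(z\ge\tau).
\end{equation}
Also, $\tau d\ge\rho L/2$ for large $\mu$, while $\tau\gamma\to\infty$. So~\eqref{eq:tail} gives, for large $\mu$,
\begin{equation}\label{eq:gap}
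\bPhi(\tau)-\bPhi(\tau+d)\ge(1-e^{-\tau d})\bPhi(\tau)\ge e^{-\tau\gamma}\bPhi(\tau)\ge t.
\end{equation}

\subsection{Simulating Gaussian data from masked data}

Let $Q$ be one coordinate in step~2 of Algorithm~\ref{alg}. It equals $\psi_t(P)$ with probability $r$ and $P$ otherwise. It is uniform if $P$ is.

\begin{lemma}\label{lem:cdf}
For large $\mu$, if $\PP(P\le u)\ge F_\nu(u)$ for all $u$, then $\PP(Q\le u)\ge F_\mu(u)$ for all $u\le\Phi(\tau+d)$.
\end{lemma}

\begin{proof}
Write $u=\bPhi(z)$, so that $z\ge-\tau-d$.

First let $z\ge\tau$, and put $w=\mu-z\le A$. From $\psi_t(p)\le p/\alpha$ and~\eqref{eq:shift},
\[
\PP(Q\le u)\ge r\,\Phi(w+d-a)+(1-r)\,\Phi(w+d).
\]
The inequality of arithmetic and geometric means, together with $(\log\Phi)''>-1$, gives
\[
\log\PP(Q\le u)\ge\log\Phi(w+d-ra)-a^2/8.
\]
For large $\mu$ we have $\gamma L/(2\mu)\le d-ra\le1$. Since $(\log\Phi)'$ is positive and decreasing,
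\[
\log\Phi(w+d-ra)-\log\Phi(w)\ge\frac{\gamma L}{2\mu}\cdot\frac{\phi(A+1)}{\Phi(A+1)}.
\]
This exceeds $a^2/8=O(\mu^{-2})$. Hence $\PP(Q\le u)\ge\Phi(w)=F_\mu(u)$.

Now let $-\tau-d\le z\le\tau$. The interval $(z,z+d)$ has at least as much standard Gaussian mass as $(\tau,\tau+d)$. By~\eqref{eq:gap}, therefore, $u-t\ge\bPhi(z+d)$. Since $Q\le P+t$,
\[
\PP(Q\le u)\ge F_\nu(u-t)\ge\Phi(\nu-z-d)=F_\mu(u).\qedhere
\]
\end{proof}

We use the following form of the theorem of \citet{blackwell1953}. Consider two pairs of laws, $(\mathsf P_0,\mathsf P_1)$ and $(\mathsf P_0',\mathsf P_1')$, on the real line. Suppose that at every level, the most powerful test of $\mathsf P_0$ against $\mathsf P_1$ has at least the power of the most powerful test of $\mathsf P_0'$ against $\mathsf P_1'$. Then a single Markov kernel maps $\mathsf P_0$ to $\mathsf P_0'$ and $\mathsf P_1$ to $\mathsf P_1'$.

\begin{lemma}\label{lem:kernel}
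For large $\mu$, there is a kernel $K$ whose output $X$ on input $Q$, written as a $z$-score, has the law
\[
N(0,1)\ \text{ if }Z\sim N(0,1),\qquad (1-\eta)N(\mu,1)+\eta N(0,1)\ \text{ if }Z\sim N(\nu,1).
\]
\end{lemma}

\begin{proof}
For the target pair, the most powerful test at level $u$ has power $(1-\eta)F_\mu(u)+\eta u$. The test $\{Q\le u\}$ has level $u$. So it suffices to show that, when $Z\sim N(\nu,1)$,
\[
\PP(Q\le u)\ge(1-\eta)F_\mu(u)+\eta u\qquad\text{for all }u.
\]
For $u\le\Phi(\tau+d)$, this follows from Lemma~\ref{lem:cdf} and $F_\mu(u)\ge u$.

For $u>\Phi(\tau+d)$, inequality~\eqref{eq:gap} gives $u-t\ge\Phi(\tau)$. On $(u,1]$, the density of $Q$ is $rf_\nu(q-(1-\alpha)t)+(1-r)f_\nu(q)$. This is at most
\[
f_\nu(\Phi(\tau))=e^{-\nu\tau-\nu^2/2}\le\eta.
\]
Hence $\PP(Q>u)\le\eta(1-u)$, which implies the claim.
\end{proof}

Let $\widetilde\PP_S$ be the law of $X=(X_1,\dots,X_n)$ when the data follow $\PP_{S,\nu}$, and let $k=|S|$. It is a mixture of the laws $\PP_{S\setminus J,\mu}$, where $J$ contains each element of $S$ independently with probability $\eta$. For one coordinate in $S$, the $\chi^2$ divergence of the mixture from $N(\mu,1)$ is $\eta^2(e^{\mu^2}-1)\le e^{-2\mu\tau}$. Therefore
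\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\widetilde\PP_S,\PP_{S,\mu}\big)\le\tfrac12\big(\exp\{ke^{-2\mu\tau}\}-1\big)^{1/2}.
\end{equation}

Let $G$ be the event that $Z_i\ge-\tau$ for all $i\in S$. On $G$, no non-null is a decoy, because $1-(1-\alpha)t>\Phi(\tau)$. Under any law in $\mathcal C(S,\nu)$,
\begin{equation}\label{eq:G}
\PP(G^c)\le k\,\bPhi(\tau+\nu)\le ke^{-(\tau+\mu)^2/2}\le ke^{-2\mu\tau}.
\end{equation}
By~\eqref{eq:steer}, we have $\RR\supseteq D\cap M$ on $G\cap\{D\subseteq S\}$. Consequently,
\begin{equation}\label{eq:base}
k\,\pow(\RR)\ge\EE\big[\,|D\cap M|\,;\,D\subseteq S\big]-k\,\PP(G^c).
\end{equation}
Here and below, $\EE[Y;B]$ means $\EE[Y\mathbf 1_B]$.

\subsection{What a valid procedure cannot reject}

In this subsection and the next, choose
\[
\tau=\max\Big\{\frac{\log k}{2\mu}+\gamma,\ \mu-A\Big\}.
\]
Then $ke^{-2\mu\tau}\le e^{-2\mu\gamma}$, so the bounds~\eqref{eq:tv} and~\eqref{eq:G} are $o(1)$. With $D=\delta(X)$, put
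\[
T=\#\{i\in D:X_i>\tau+2\gamma\}.
\]

\begin{lemma}\label{lem:valid}
If $\delta$ satisfies the assumption of Theorem~\ref{thm:upper} and $X\sim\widetilde\PP_S$, then
\[
\EE[T\,;\,D\subseteq S]\ge k\big(\pow_{S,\mu}(\delta)-\beta-4\gamma-o(1)\big).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:tv}, we have $\EE|D\cap S|\ge k(\pow_{S,\mu}(\delta)-o(1))$. Realize $X$ jointly with the random set $J$ above. Conditioning on $J$ and using the validity of $\delta$ gives
\begin{equation}\label{eq:J}
\PP(D\not\subseteq S\setminus J)\le\beta.
\end{equation}

\emph{Case 1: $\tau=\mu-A$.} For $i\in S$,
\[
\PP(X_i\le\tau+2\gamma)\le\Phi(-A+2\gamma)+\eta\le2\gamma+o(1).
\]
Moreover, $\PP(D\not\subseteq S)\le\beta$ by~\eqref{eq:J}. These two bounds give the claim.

\emph{Case 2: $\tau>\mu-A$.} Now $k=e^{2\mu(\tau-\gamma)}\to\infty$. Define
\[
W=\{i\in D\cap S:X_i\le\tau-3\gamma\},\qquad B=\{D\not\subseteq S\}\cup\{|W|\ge\gamma k\}.
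\]
Given $X$ and $D$, the events $\{i\in J\}$ for $i\in S$ are independent. For $i\in W$, the conditional probability is
\[
\frac{\eta}{\eta+(1-\eta)e^{\mu X_i-\mu^2/2}}\ge\frac1{1+e^{\mu(2\tau-3\gamma)}}=\frac1{1+ke^{-\mu\gamma}}.
\]
So on $\{|W|\ge\gamma k\}$, the conditional probability that $W\cap J=\emptyset$ is at most
\[
\exp\{-\gamma/(k^{-1}+e^{-\mu\gamma})\}=o(1).
\]
Together with~\eqref{eq:J}, this shows that $\PP(B)\le\beta+o(1)$. Outside $B$, we have $D\subseteq S$ and
\[
T\ge|D\cap S|-\gamma k-\#\{i\in S:\tau-3\gamma<X_i\le\tau+2\gamma\}.
\]
The density of $X_i$ is at most $1/2$, so the last count has mean at most $3\gamma k$. Taking expectations proves the claim.
\end{proof}

If $k\ge\exp\{(2+\varepsilon)\mu^2\}$, then $\tau-\mu\to\infty$, and the left side in Lemma~\ref{lem:valid} is $o(k)$. Since $\gamma$ can be arbitrarily small, $\pow_{S,\mu}(\delta)\le\beta+o(1)$. This is the claim made after Theorem~\ref{thm:cert}.

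\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Run Algorithm~\ref{alg} with the above $t$ and $r$, and with the kernel from Lemma~\ref{lem:kernel}. We compare $|D\cap M|$ with $T$. Let $I=[\bPhi(\mu+A),\,t]$, which may be empty, and fix $i\in S$.

\emph{Step 1: a non-null with $Q_i\in I$ is in $M$ with probability about $\rho$.}
Let $q=\bPhi(z)\in I$, and define $b$ by $\bPhi(z+b)=\alpha q$. By~\eqref{eq:shift}, we have $b\le a\le1$ for large $\mu$. Integrating the hazard rate from $z$ to $z+b$ gives $L\le b(\mu+A+2)$.

The density of $Q_i$ at $q$ is at least $\alpha f_\nu(\alpha q)$ given $E_i=1$, and it equals $f_\nu(q)$ given $E_i=0$. The ratio of these two quantities is
\[
\alpha e^{\nu b}\ge\exp\{-L+L\nu/(\mu+A+2)\}=1-o(1).
\]
Hence $\PP(E_i=1\mid Q_i=q)\ge r-o(1)\ge\rho-2\gamma$ for large $\mu$.

The set $D$ is computed from $Q$ and fresh randomness, and the pairs $(E_i,Q_i)$ are independent. So $\PP(E_i=1\mid Q,D)=\PP(E_i=1\mid Q_i)$. Since $i\in M$ exactly when $E_i=1$ and $Q_i\le t$, we obtain
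\begin{equation}\label{eq:step1}
\EE\big[\,|D\cap M|\,;\,D\subseteq S\big]\ge(\rho-2\gamma)\,\EE\big[\#\{i\in D:Q_i\in I\}\,;\,D\subseteq S\big].
\end{equation}

\emph{Step 2: most non-nulls with a large $X_i$ have $Q_i\in I$.}
We have $Q_i\ge P_i$ unless $i$ is a decoy. Therefore
\[
\PP\big(Q_i<\bPhi(\mu+A)\big)\le\bPhi(A-d)+\PP(Z_i<-\tau)\le\gamma+o(1).
\]
On $(t,1]$, the density of $Q_i$ is at most $f_\nu(\alpha t)$. By~\eqref{eq:shift}, this is at most $\exp\{\nu(\tau+\gamma+a)-\nu^2/2\}$. Since $K$ maps the uniform law to $N(0,1)$,
\begin{align*}
\PP(X_i>\tau+2\gamma,\ Q_i>t)&\le f_\nu(\alpha t)\,\bPhi(\tau+2\gamma)\\
&\le\exp\{-(\tau+2\gamma-\nu)^2/2-\nu(\gamma-a)\}=o(1).
\end{align*}
It follows that
\begin{equation}\label{eq:step2}
\EE\big[\#\{i\in D:Q_i\in I\}\,;\,D\subseteq S\big]\ge\EE[T\,;\,D\subseteq S]-(\gamma+o(1))k.
\end{equation}

\emph{Step 3: conclusion.}
Combining~\eqref{eq:base}, \eqref{eq:step1}, \eqref{eq:step2} and Lemma~\ref{lem:valid} gives
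\[
\pow_{S,\nu}(\RR)\ge(\rho-2\gamma)\big(\pow_{S,\mu}(\delta)-\beta-5\gamma\big)-o(1)\ge\rho\big(\pow_{S,\mu}(\delta)-\beta\big)-7\gamma-o(1).
\]
Choosing $\gamma\le\varepsilon/8$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

\begin{proof}
Take $\rho=1$, $\gamma=\varepsilon/4$ and $\tau=\mu-A$. These choices do not depend on $S$. Since $ke^{-2\mu\tau}\le\exp\{-\varepsilon\mu^2+2A\mu\}$, the bounds~\eqref{eq:tv} and~\eqref{eq:G} are again $o(1)$.

Under any law in $\mathcal C(S,\nu)$, for $i\in S$ and large $\mu$, inequality~\eqref{eq:shift} gives
\[
\PP(i\notin M)\le\PP(E_i=0)+\PP(P_i>\alpha t)\le\gamma+\Phi(-A+\gamma+a)\le3\gamma.
\]
On $\{D\subseteq S\}$, we have $|D\cap M|\ge|D|-|S\setminus M|$. So~\eqref{eq:base} yields, for any kernel,
\begin{equation}\label{eq:cert}
\pow(\RR)\ge\EE\big[\,|D|/k\,;\,D\subseteq S\big]-3\gamma-o(1).
\end{equation}

For (a), use the kernel from Lemma~\ref{lem:kernel}. By~\eqref{eq:tv}, the expectation in~\eqref{eq:cert} is at least $\pow^\circ_{S,\mu}(\delta)-o(1)$.

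For (b), let $K$ be the identity. Define $Q_i'=\min\{Q_i,\Phi(\tau+d)\}$ for $i\in S$, and $Q'_i=Q_i$ otherwise. By Lemma~\ref{lem:cdf}, the law of $Q'$ belongs to $\mathcal C(S,\mu)$. On $G$, each $i\in S$ has $Q_i\le P_i+t\le\Phi(\tau)+t\le\Phi(\tau+d)$ by~\eqref{eq:gap}, so $Q'=Q$. Hence the expectation in~\eqref{eq:cert} is at least $\inf_{\mathcal C(S,\mu)}\pow^\circ(\delta)-o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $v$ be the largest integer with $1-(1-p_*)^v\le\alpha$. If $v=0$, the test makes no rejections. Otherwise it stops once fewer than $v$ negative bits remain. The first half of the next proof is the negative binomial argument of \citet{janson2016} and \citet{duan2020}.

\begin{lemma}\label{lem:geom}
Let $\PP_0$ be the law of independent uniform $p$-values. For every mask and every analyst, $\PP_0(|\RR|\ge m)\le\alpha^m$ for all integers $m\ge1$.
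\end{lemma}

\begin{proof}
Condition on the masked values and on the analyst's randomness, and let her continue until all hypotheses are excluded. Each choice depends only on bits that were revealed earlier. So the nonzero bits, listed in order of exclusion, are independent and equal to $+1$ with probability $p_*$. The same is true of the reversed list, which we extend to an infinite independent sequence.

Let $U$ count the positive terms before the $v$th negative term of that sequence. Then $|\RR|\le U$. If the $j$th positive term arrives before the $v$th negative one, then $U\ge j+1$ requires a positive term among the next $v$ terms. Hence
\[
\PP_0(U\ge j+1\mid U\ge j)\le1-(1-p_*)^v\le\alpha\qquad(j\ge0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $L=\log(1/\alpha)$ and $\gamma=\varepsilon L/4$. Take $N$ blocks of size $k$, where
\[
k=\lceil\mu^3\rceil,\qquad N=\big\lceil\exp\{k(\mu^2/2-\gamma)\}\big\rceil,\qquad n=Nk.
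\]

\emph{The procedure.}
We use a Bonferroni rule with leave-one-out weights, in the spirit of cross-weighting \citep{ignatiadis2021}. Let $Z_i^+=\max\{Z_i,0\}$ and $Y_j=\sum_{i\in B_j}Z_i^+$. Call $i\in B_j$ \emph{selected} if
\[
Y_j-Z_i^+>\max_{j'\ne j}Y_{j'}.
\]
The procedure $\delta$ rejects the selected hypotheses with $P_i\le\beta/k$.

Whether $i$ is selected does not depend on $P_i$. Every selected hypothesis lies in the unique block with the largest $Y_j$, so at most $k$ are selected. The expected number of false rejections is therefore at most $\beta$, and $\delta$ is $\beta$-valid.

\emph{Part (a).}
Increasing the $z$-scores in $B_j$ cannot remove a rejection in $B_j$. So it suffices to consider $\PP_{B_j,\mu}$. Put $y=k(\mu-\gamma/(2\mu))$.

A null coordinate has $\EE e^{\mu Z^+}\le e^{\mu^2/2}+1$. By Markov's inequality, the probability that some null block has $Y_{j'}\ge y$ is at most
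\[
(N-1)\,e^{-\mu y}\big(e^{\mu^2/2}+1\big)^k\le\exp\{-\gamma k/2+ke^{-\mu^2/2}\}\to0.
\]
For $i\in B_j$, the sum $Y_j-Z_i^+$ dominates a $N((k-1)\mu,k-1)$ variable. Its mean exceeds $y$ by $\gamma k/(2\mu)-\mu\sim\gamma\mu^2/2$, while its standard deviation is of order $\mu^{3/2}$. So $i$ is selected with probability tending to one. Finally, $\bPhi^{-1}(\beta/k)=O(\sqrt{\log\mu})$, so $P_i\le\beta/k$ with probability tending to one.

\emph{Part (b).}
Let $\Lambda_j=d\PP_{B_j,\nu}/d\PP_0$. For every $\lambda>0$ and every integer $m\ge1$,
\[
\PP_{B_j,\nu}(|\RR\cap B_j|\ge m)\le\PP_{B_j,\nu}(\Lambda_j>\lambda)+\lambda\,\PP_0(|\RR\cap B_j|\ge m).
\]
At most $\lfloor|\RR|/m\rfloor$ blocks contain $m$ or more rejections. By Lemma~\ref{lem:geom}, the mean of this number under $\PP_0$ is at most $\sum_{l\ge1}\alpha^{lm}$. Averaging over $j$ gives
\begin{equation}\label{eq:converse}
\frac1N\sum_{j=1}^N\pow_{B_j,\nu}(\RR)\le\frac{m-1}k+\PP_{B_1,\nu}(\Lambda_1>\lambda)+\frac\lambda N\cdot\frac{\alpha^m}{1-\alpha^m}.
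\end{equation}
This bound holds for all $N$ and $k$. With $m=1$, it proves Remark~\ref{rem:lottery}.

Now choose $\lambda=\exp\{k(\nu^2/2+\gamma)\}$ and $m=\lceil(\rho+3\gamma/L)k\rceil$. Under $\PP_{B_1,\nu}$, we have $\log\Lambda_1\sim N(k\nu^2/2,k\nu^2)$. So the second term in~\eqref{eq:converse} equals $\bPhi(\gamma\sqrt k/\nu)$, which tends to zero. Also,
\[
\lambda/N\le e^{k(\rho L+2\gamma)},\qquad\alpha^m\le e^{-k(\rho L+3\gamma)},
\]
so the third term tends to zero. The first term is at most $\rho+3\varepsilon/4$. None of these bounds depends on the mask or on the analyst.
\end{proof}

\section{Proof of Theorem~\ref{thm:rail}}

\begin{proof}
For part (a), apply Theorem~\ref{thm:cert}(a) with $\delta\equiv[n]$, with $(\mu^2-2\log(1/\alpha))^{1/2}$ in place of $\mu$, and with an arbitrarily small tolerance.

For part (b), write $p=p_*$. We may assume that $p\le\alpha$, since otherwise nothing is rejected. The integer $v$ of Appendix~\ref{app:lower} satisfies $v\le p^{-1}\log\{1/(1-\alpha)\}$. Fix $A>0$ and put $u=\bPhi(\mu+A)$. Call $i$ \emph{central} if $u\le g(P_i)<p/2$.

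A rejected hypothesis that is not central has $P_i<u$ or $p/2\le P_i<p$. The first event has probability $\bPhi(A)$. By~\eqref{eq:tail}, the $z$-scores in the second event form an interval that either has length $O(1/\mu)$ or lies below $\mu/2+O(1/\mu)$. So the second event has probability $o(1)$, uniformly in $p$.

It remains to count the central rejections. There are none unless $p>u$, so assume that $1/p\le1/u\le e^{\mu^2/2+O(\mu)}$. Given the masked values, the bits are independent. For a central hypothesis with masked value $x$, the odds of a negative bit are
\[
\frac{(1-p)\,f_\mu\big(p+(1-p)x/p\big)}{p\,f_\mu(x)}\ge\frac{(1-\alpha)\,f_\mu\big((1+\alpha)/2\big)}{p\,f_\mu(u)}\ge\frac{e^{-\mu^2-C\mu}}p,
\]
for large $\mu$ and a constant $C=C(\alpha,A)$. Hence its bit is negative with probability at least
\[
q=\tfrac12\min\{1,\ e^{-\mu^2-C\mu}/p\}.
\]

Using independent coins, mark some of the negative central hypotheses so that, given the masked values, each central hypothesis is marked with probability exactly $q$. As in Lemma~\ref{lem:geom}, the marks of the central hypotheses are independent $\mathrm{Bernoulli}(q)$ variables when listed in reverse order of exclusion. Fewer than $v$ marks remain when the test stops. So the expected number of central rejections is at most
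\[
v/q\le2\log\{1/(1-\alpha)\}\,\max\{1/p,\ e^{\mu^2+C\mu}\}=e^{\mu^2+O(\mu)}=o(n).
\]
The power is thus at most $\bPhi(A)+o(1)$, uniformly over $p$ and over analysts. Letting $A\to\infty$ completes the proof.
\end{proof}

\end{document}
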